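# A FIXED ORDER OF THE ARCS DOES NOT MAKE CYCLE CANCELING FINITE

Claude

*Autonomous unpublished manuscript*

Pla asserted that examining the arcs in a fixed order makes every labeling algorithm for networks finite, even with irrational data. We show that this fails for Klein's cycle-canceling algorithm when negative cycles are found by correcting labels. With Pla's depth-first rule, six vertices suffice. With the Bellman–Ford method, stopped at the first cycle of pointers, termination is undecidable on a fixed graph with fixed integer costs and with bounds in ℤ[(√5−1)/2]. This holds for every order of the arcs if the labels of a pass are updated simultaneously. If they are updated in place, it holds for all but a prescribed, arbitrarily small fraction of the orders.

## 1. Introduction

In 1971, J.-M. Pla [12] gave an out-of-kilter algorithm for tension problems. To obtain finiteness for real data, he fixed a total order on the arcs and always labeled along the smallest eligible one. He added that the same device would succeed in every network algorithm built on a labeling process. For maximum flows this was confirmed and extended by Tucker [14], Megiddo and Galil [10], and Dean, Goemans and Immorlica [3].

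We test the assertion on Klein's algorithm [8], which finds a minimum cost flow by canceling negative cycles. That algorithm can run forever if the cycles are chosen arbitrarily [5, 16, 1] or by greatest improvement [13]. Zadeh [15] gave long finite runs, while Goldberg and Tarjan [6] proved that choosing cycles of minimum mean cost makes it strongly polynomial. The infinite runs just cited are maximum flow computations, for which Pla's device is a remedy. We know of no earlier infinite run in which the cycles are supplied by a labeling process with a fixed order.

Our results are the following:

(i) Klein's algorithm may run forever with Pla's depth-first rule. It may also do so with any number of complete Bellman–Ford passes over a suitable fixed list of the residual arcs (Section 4).

(ii) For the Bellman–Ford method stopped at the first cycle of pointers, one network defeats *every* order when updates are simultaneous, and all but a prescribed fraction of the orders when they are made in place. For these orders, whether the algorithm stops is undecidable, even if only two bounds of the network vary (Section 6).

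The use of the golden ratio comes from [5, 16], and Backman and Huynh [1] interpret an infinite run as Euclid's algorithm. Simulating machines by piecewise linear maps is classical [9]. Disser and Skutella [4] showed that flow algorithms can solve NP-hard problems in passing. The new task here is to make the labeling process itself select the required cycles, although others are available.

## 2. Definitions and notations

Let G = (X, U) be a directed graph, with parallel arcs allowed. Each arc has a cost c, a finite lower bound ≤ 0 and a finite upper bound ≥ 0. A *flow* respects the bounds and is conservative at every vertex.

The *incremental network* of a flow contains an arc in its forward direction, with cost c, if the flow is below the upper bound. It contains the arc in its backward direction, with cost −c, if the flow is above the lower bound. Chains and cycles follow these directions.

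*Klein's algorithm* starts from the zero flow. It searches the incremental network for a negative cycle, sends as much as possible around it, and repeats until no negative cycle remains.

A *search* starts with labels d(v) = 0 and no pointers. An arc from v to v′ with cost c is *violated* if d(v) + c < d(v′). To *correct* v′ is to give it the label d(v) + c and to make this arc its pointer. Given a total order **O** on U, we consider three searches.

*Depth-first.* Start at the tail of the smallest violated arc. As in Pla's labeling process, correct along the smallest violated arc leaving the current vertex and move to its head. Backtrack if there is none, and start again when backtracking is exhausted.

*Successive (in-place) Bellman–Ford.* In each pass, go through U in the order **O**, correcting along each arc that is violated in either direction.

*Simultaneous Bellman–Ford.* In each pass, correct each vertex along its most violated entering arc, if any, using the labels left by the preceding pass. Ties are broken by **O**.

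Except in Proposition 2, a search stops as soon as the pointers contain a cycle, which it returns, or when no arc is violated. A cycle of pointers is always negative (see [2]). Indeed, every pointer arc satisfies d(v′) ≥ d(v) + c, and on a cycle the inequality is strict for the arc leaving a vertex corrected last.

We write ρ = (√5−1)/2, so that ρ + ρ² = 1, and α ∸ β = max(α − β, 0).

## 3. Statement of the problem

We ask whether Klein's algorithm must stop when all its searches use the same order **O**.

In our networks certain arcs are *registers*. The *content* of a register is its upper bound minus its flow, and the upper bound is chosen to give the desired initial content. All other bounds, including the lower bounds of registers, are ±B, where B is so large that they are never reached.

Suppose that a cycle uses registers x and y forward, register h backward, and no other register. Canceling it subtracts min(x, y) from the contents of x and y and adds this amount to h. We denote this *operation* by x + y ⇒ h, and use similar notation for other cycles. The four operations

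$$x+y\Rightarrow h,\qquad x\Rightarrow g,\qquad g\Rightarrow y,\qquad h\Rightarrow x \tag{1}$$

take (x, y, g, h) = (α, αρ, 0, 0) to (αρ, αρ², 0, 0). They can therefore be repeated forever. From α = 1, the total amount sent is 2/(1−ρ) < 6.

## 4. Two small examples

**Proposition 1**

*There is a network with six vertices, ten arcs and integer costs, and an order on its arcs, for which Klein's algorithm with depth-first search does not stop.*

**Proof**

The vertices are s, x, y, g, h, v. In increasing order, the arcs are

$$sx,\ sg,\ sh,\ xy,\ hv,\ yh,\ gy,\ xg,\ xs,\ vx .$$

The first four are registers, named after their heads. Their costs are −4, −3, −5, −2, and their initial contents are 1, 0, 0, ρ. The other arcs cost 0, and B = 10. The searches run as follows, without backtracking.

| Nonempty registers | Successive corrections | Last arc | Operation |
|---|---|---|---|
| x, y | x: −4, y: −6, h: −6, s: −1 | sh backward | x + y ⇒ h |
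| x, h | x: −4, g: −4, s: −1 | sg backward | x ⇒ g |
| g, h | g: −3, y: −3, x: −1, s: −1 | xs forward | g ⇒ y |
| y, h | h: −5, v: −5, x: −5, s: −1 | sx backward | h ⇒ x |

Thus (1) is repeated forever. ∎

Many programs perform |X| complete passes before looking for a cycle, and then follow the pointers back from the last corrected vertex. In the next example the two directions of an arc have separate places in the list.

**Proposition 2**

*There is a network with integer costs, and a fixed list of the forward and backward directions of its arcs, with the following property. If each search makes any positive number of in-place passes over the list and then traces back from the last corrected vertex, Klein's algorithm does not stop.*

**Proof**

Take vertices r, s, t. For each a ∈ {x, y, g, h, f}, take two vertices a, a′ and a register aa′. Initially x contains 1, y contains ρ, and the other registers are empty.

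Add the arcs rs, tr and x′y, the arcs sa for a ≠ y, and the arcs at for all five a. Finally, add five paths of two arcs each: from y′ to h′, x′ to g′, g′ to y′, h′ to f′, and f′ to x′. Their first arcs cost −5, −4, −3, −2, −1 respectively. The arc rs costs −100, all other arcs cost 0, and B = 10.

The list consists of the following blocks:

1. the backward directions of all arcs other than registers;
2. rs, then the arcs sa;
3. the registers x, g, h, f forward, then x′y, then the register y forward;
4. the first arcs of the five paths, then their second arcs;
5. the registers backward;
6. the arcs at, then tr.

Block 1 has nonnegative costs, and a chain followed within one pass uses at most one of the five negative path arcs. By induction, each pass ends with d(r) ≤ d(s) and with all labels at least d(s) − 5. In the next pass d(s) falls by at least 100, and every label not derived from its new value stays at least 90 above that value. The same gap occurs in the first pass.

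Hence, on the vertices that it reaches from s, each pass acts like a single pass started with all other labels infinite. Its last correction is at r. Tracing back from r gives the following cycles, where the middle vertices of the five paths are omitted.

| Nonempty registers | Cycle | Operation |
|---|---|---|
| x, y | r s x x′ y y′ h′ h t | x + y ⇒ h |
| x, h | r s x x′ g′ g t | x ⇒ g |
| g, h | r s g g′ y′ y t | g ⇒ y |
| y, h | r s h h′ f′ f t | h ⇒ f |
| y, f | r s f f′ x′ x t | f ⇒ x |

This is (1) with its last operation split in two. The total amount sent is (2+ρ)/(1−ρ) < 7. ∎

## 5. Statement of the construction

The two examples depend on the chosen order. We now build a network in which the selection of cycles is governed by the lengths of long paths.

### 5.1. An arithmetic circuit

A *counter machine* has finitely many counters holding nonnegative integers, and a finite program. An instruction either increments a counter and jumps, or tests a counter, decrements it if it is positive, and jumps according to the outcome. By Minsky [11], there is a fixed machine 𝓜 for which it is undecidable, given N, whether 𝓜 halts when started with first counter N and all other counters 0.

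Our circuits have four kinds of *gates*:

- a *copier* has one input and two outputs equal to it;
- an *adder* outputs the sum of its two inputs;
- a *discard* has one input and no output;
- a *subtractor* takes a *minuend* α and a *subtrahend* β, and outputs the *minimum* min(α, β) and the *difference* α ∸ β.

Encode a configuration of 𝓜 as follows. Let q_i = 1 if instruction i is the current one, and q_i = 0 otherwise. Thus u = Σq_i is 1 until the machine halts, and is then 0. A counter of value n is represented by κ = ρⁿ. Let ζ ∈ [0,1]^e list all the q_i and κ, each followed by its product with ρ.

**Proposition 3**

*There is an acyclic circuit F which, for every α > 0 and every encoding ζ, maps αζ to αu and to a vector of e numbers. If u = 1, this vector is αρζ′, where ζ′ encodes the next configuration. The minimum of every subtractor of F is discarded.*

**Proof**

All gates are positively homogeneous, so we may take α = 1. Carry each number ξ as the pair (ξ, ρξ). The operations + and ∸ act componentwise. The pairs for ρξ and ξ/ρ are (ρξ, ξ ∸ ρξ) and (ξ + ρξ, ξ). Thus +, ∸ and multiplication by ρ or 1/ρ are all available.

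Suppose u = 1. The number ρ⁻²(κ ∸ ρu) is 1 if the counter is zero, and is 0 otherwise. The product of a bit b with ξ ∈ [0,1] is ξ ∸ (u ∸ b). We can therefore compute, for each branch of each instruction, the bit b which says whether that branch is taken.

The new q_i is the sum of the bits of the branches leading to i. The new κ is the sum over all branches of ρ^δ(bκ), where δ ∈ {−1, 0, 1} is the change that the branch makes to the counter. Finally, multiply these results by ρ. ∎

By inserting copiers with one output discarded, we may assume that no wire is both an input and an output of F. We close the circuit with subtractors K, S₀, …, S_e, connected as follows.

(a) The difference of K is its own subtrahend. Its minimum enters a copier, which feeds the minuend of S₀ and, through further copiers, the minuends of S₁, …, S_e.

(b) For j ≥ 1, the minimum of S_j is the j-th input of F. The j-th component of the vector output of F is the subtrahend of S_j.

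(c) The output αu of F is the subtrahend of S₀. The minimum of S₀ is the minuend of K.

(d) The differences of S₀, …, S_e are discarded.

**Proposition 4**

*The wires can be given positive integer weights W such that the input of a copier outweighs its two outputs together, each input of an adder outweighs its output, and every subtractor satisfies*

$$W_{\text{difference}}<W_{\text{minuend}},\qquad W_{\text{subtrahend}}<W_{\text{minimum}}<W_{\text{minuend}}+W_{\text{subtrahend}} .$$

**Proof**

Give weight 1 to the outputs of F and to the differences of the S_j. Then work backward through F. At a subtractor, give the minimum weight 3, the subtrahend weight 2, and the minuend 2 more than the difference. Give other discarded wires weight 2. Give each input of a copier or adder 1 more than the total weight of its outputs.

Every input of F now has weight at least 2. For j ≥ 1, give the minuend of S_j the same weight as its minimum, and weigh backward the copiers feeding S₁, …, S_e. Let the integer M exceed all weights assigned so far. Give the difference, minuend and minimum of K the weights 3M, 4M and 6M, and give the minuend of S₀ the weight 5M. All the inequalities hold. ∎

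### 5.2. The slots

Order the gates other than discards as follows: K, the copiers of (a), S₁, …, S_e, the gates of F, and S₀. The copiers of (a) and the gates of F are taken in topological order.

Each subtractor will have an *overflow*, which removes any unused part of its subtrahend. Assign the consecutive integers 12, 13, …, D, called *slots*, to the following objects in turn:

(i) the wires ending at a discard or at a subtrahend;

(ii) for each gate in the above order, its remaining input wires, followed by its overflow if it is a subtractor of F;

(iii) the overflows of K, S₀, …, S_e, and one *spare* register.

### 5.3. The network

Fix a large integer λ. A *link of length ℓ* is a path of λℓ arcs of cost 0 through new vertices. It can always be followed in both directions. The *duration* of a chain is the total length of the links it traverses.

There is a root s. Each register a is named after its head and has cost −w_a, where w_a is a positive integer called its *weight*. Its tail is s, except for the registers y defined below.

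**Wires.** A wire of weight W becomes a sequence of 8D + 2 registers with weights 20DW, 20DW − 1, 20DW − 2, and so on. Their heads are joined in sequence by 4D links of length 1, then one link whose length is the slot of the wire, then 4D more links of length 1. The two runs of unit links are the *halves* of the wire. The register just before the long link is its *waiting register*.

**Adders and discards.** At an adder, unit links join the last registers of the input wires to the first register of the output wire. At a discard, a unit link joins the last register of the input wire to s.

**Subtractors.** Let a and x be the last registers of the subtrahend and minuend wires. Let h and g be the first registers of the minimum and difference wires. Add a register y with tail x and weight w_a − 1.

**Copiers.** Let a be the last register of the input wire, and let g and h be the first registers of the output wires. Add a register x with tail s and weight w_g + 1, and a register y with tail x and weight w_h + 1.

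Subtractors and copiers receive links of the following lengths.

| | a–y | x–s | y–h | x–g | y–s |
|---|---|---|---|---|---|
| Subtractor | 3 | 4 | 2 | 3 | overflow slot − 4 |
| Copier | 3 | 4 | 3 | 2 | none |

**The spare.** This register has weight 1 and is joined to s by a link of length D. We count it among the waiting registers.

Within a wire the weights vary by 8D + 1, and 20D > 16D + 3. Proposition 4 therefore gives the following facts.

(W1) Weights strictly decrease along wires and across adders. All registers of wires weigh more than 1.

(W2) In a subtractor, w_x > w_g and w_x + w_y > w_h. Every register of the minimum wire is heavier than a.

(W3) In a copier, w_a > w_x + w_y.

Let ζ encode the initial configuration of 𝓜. Initially, the spare and the waiting register of the minuend of K each contain 1. The register y of K contains ρ, and that of S_j contains ρζ_j for j ≥ 1. All other registers are empty. Only two bounds depend on N, namely ρ^(N+1) and ρ^(N+2). The integer B will be chosen at the end.

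Finally, let the integer Λ exceed the sum of all register weights. Orient every arc incident with s away from s, and subtract Λ from its cost. This changes the cost of no cycle. A search from zero labels with the new costs makes the same corrections as a search with the old costs from the labels

$$d(s)=0,\qquad d(v)=\Lambda\quad(v\ne s). \tag{2}$$

We use the old costs and the labels (2) throughout the proof.

## 6. Proof of the validity of the construction

The number of passes *needed* by a chain is the number required to examine its arcs one after another. For the simultaneous search, it is the number of its arcs. For the successive search, it is one more than the number of *descents*, that is, of consecutive pairs in which the second arc precedes the first in **O**.

Consider the elementary chains and cycles whose ends are s or heads of registers, allowing both directions of every arc of G. Call **O** *regular* if, of any two of these with different durations, the one of greater duration needs strictly more passes. Regularity does not depend on N.

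**Proposition 5**

*Let η > 0, and let λ be sufficiently large. Then every order is regular for the simultaneous search, and a fraction at least 1 − η of the orders is regular for the successive search.*

**Proof**

Let there be R registers and L links; these numbers do not depend on λ. An elementary chain of duration ℓ has between λℓ and λℓ + R arcs. So λ > R suffices for the simultaneous search.

Under a uniformly random order, the number of descents along a path of n ≥ 2 arcs has mean (n−1)/2 and variance (n+1)/12 [7, §5.1.3]. By Chebyshev's inequality, with probability 1 − O(1/λ) the number of descents of every link, in both directions, is within λ/(8L) of half its number of arcs. The number of passes needed by a chain of duration ℓ is then within λ/8 + L + R + 1 of λℓ/2. For large λ this error is less than λ/4. ∎

A register is *ordinary* if a unit link leads downstream from it. When an ordinary or waiting register is nonempty, its *move* is enabled. The move is the cycle that leaves s by this register, follows the downstream link, and returns by the next register, unless the link already ends at s. Its duration is 1 for an ordinary register and equals the slot for a waiting register.

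The other operations are listed below, with ~ denoting a link. The second column says which of a, x, y are nonempty.

| Gate | Nonempty | Cycle | Operation | Duration |
|---|---|---|---|---|
| Subtractor | a, and possibly y | s→a~y→x~s | a ⇒ y | 7 |
| Subtractor | x, y | s→x→y~h→s | x + y ⇒ h | 2 |
| Subtractor | x | s→x~g→s | x ⇒ g | 3 |
| Subtractor | y | s~x→y~s | overflow: empty y | its slot |
| Copier | a | s→a~y→x→s | a ⇒ x + y | 3 |
| Copier | x, y | s→x~g→s | x ⇒ g | 2 |
| Copier | y | s~x→y~h→s | y ⇒ h | 7 |

By (W1)–(W3), all these cycles and all moves are negative, and their initial segments have cost at most 0.

A gate is *busy* if it is described by a row other than the overflow. A state is *admissible* if:

- each subtractor or copier is described by a row of the table or has a, x, y empty;
- at most one gate is busy, and at most one ordinary register is nonempty;
- if a gate is busy, any nonempty ordinary register lies in the first half of a wire.

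In an admissible state with a nonempty register, the enabled operation of least duration is unique. We call it the *prescribed* operation. It is the ordinary move if there is one, otherwise the operation of the busy gate, and otherwise the enabled operation with the smallest slot.

Prescribed operations preserve admissibility. A waiting register is emptied only when no gate is busy and no ordinary register is nonempty. Its content then travels to the next gate. Each amount leaving that gate reaches a waiting register before anything else happens.

**Proposition 6**

*In an admissible state, let C be the cycle of the prescribed operation, and let ℓ be its duration. Then:*

*(a) C is the only negative elementary cycle through s of duration at most ℓ;*

*(b) no elementary chain from s of duration at most ℓ reaches the head of a register on C at a smaller cost than C does.*

**Proof**

Every negative cycle uses a nonempty register forward.

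Suppose first that an ordinary register z is nonempty, so that ℓ = 1. All links at a vertex y have length at least 2, so no register y takes part in the chains and cycles in question. A negative cycle of duration at most 1 must then leave s by a nonempty register and follow a unit link downstream. That register is ordinary, so it is z. This proves (a).

A chain violating (b) would start with a nonempty register heavier than z, within one unit link of the register heads of C. By (W1) it would be the upstream end of a unit link, hence a second nonempty ordinary register. This proves (b).

Now suppose that no ordinary register is nonempty. Since ℓ ≤ D and each half of a wire has length 4D, we may examine each waiting register and each gate separately. It suffices to show that the operation enabled there is the unique shortest negative cycle through s there, and satisfies (b).

At a waiting register, all upstream registers within reach are heavier, so the move is the unique shortest negative cycle. There is no other entry from s within reach, except for the link of the spare, which costs 0.

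Next consider the four rows of duration at most 3. The only entry from s within this duration is the one used by the listed cycle. Apart from the listed return to s, the only returns within this duration are by heavier registers upstream on an input wire. Both assertions follow. Three rows remain.

*Subtractor, a ⇒ y.* A cycle entering by a is not negative if it returns by the subtrahend or minimum wire, by (W1) and (W2). If it passes from y to x, its cost so far is −1, so it is not negative if it returns by any register. The link y–s has length at least 8. This leaves only the listed cycle.

The only other entry within duration 7 is the link s–x. It reaches x at cost 0 and, if y is nonempty, reaches y and a at cost −w_y. The listed cycle reaches x at cost −1, and y and a at cost −w_a, so (b) holds. All registers of the subtrahend and minimum wires are heavier than y, so this entry gives no negative cycle of duration at most 7.

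*Subtractor, overflow.* A negative cycle must enter by s–x and use y forward. By the preceding comparison of weights, it must return by y–s. The only other entry is by the link y–s itself. It reaches y at cost 0 and x at cost w_y, against −w_y and 0 on the listed cycle.

*Copier, y ⇒ h.* The only entry is s–x. After y has been used, the returns within duration 7 are by h and by a. The return by a gives a positive cycle, by (W3). ∎

Each corrected label has a *history*: the chain of successive corrections by which it was derived from an initial label.

**Lemma**

*A corrected label equals the initial label at the start of its history plus the cost of the history. The history needs no more passes than have been begun, and it never follows an arc and at once returns along that arc. Conversely, after the passes needed by a chain, the label at its end is at most the initial label at its start plus its cost.*

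**Proof**

All the assertions follow by induction on the length of the chain. An immediate return would offer a vertex a label that it has already had, and so would not be a correction. ∎

**Proposition 7**

*In an admissible state with a nonempty register, either Bellman–Ford search with a regular order returns the cycle of the prescribed operation.*

**Proof**

Let this cycle C have duration ℓ and need p passes. Follow the search during its first p passes, up to and including the first correction of s. For the simultaneous search, include the whole pass in which this correction occurs. During this period, no history has s as an interior vertex. By (2), each history starts at s or with a negative arc, hence at s or at the vertex x of a gate.

In each wire, choose a half containing no nonempty ordinary register, and mark the head of its middle register. Removing s and the marked vertices from G leaves a forest, since each gate without s is a tree.

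No marked vertex is corrected during the period. Otherwise, take the first such correction. Apart from its end and a possible start at s, its history lies in the forest, so it is elementary by the Lemma. It must enter the chosen half at one of its ends. Its duration is therefore at least 2D > ℓ, and by regularity it needs more than p passes. This contradicts the Lemma.

It follows that every history is an elementary chain or an elementary cycle through s. In particular, a history that does not start at s gives a positive label, by the choice of Λ. It also follows that every cycle of pointers contains s, since a forest carries no negative cycle. The search thus cannot stop before s is corrected.

By the Lemma applied to C, the vertex s is corrected within p passes. The history of this correction gives a negative label, so it starts at s and is a negative elementary cycle. By regularity its duration is at most ℓ. By Proposition 6(a), it is C.

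Each vertex of C has therefore received its pointer along C, with a label at most 0. It remains to see that none of these pointers has since been replaced. At the head of a register, a replacement would require a strictly cheaper history starting at s. Its duration would be at most ℓ by regularity, which Proposition 6(b) excludes.

Inside a link, every corrected label equals a label held earlier by an end of that link. Neither end has held a label smaller than the one that C carries along the link. So these pointers are also unchanged.

Hence C is a cycle of pointers when s is corrected. It is the only one, because every such cycle contains s. ∎

We can now state the main result.

**Theorem**

*For every η > 0 there are a graph with integer costs and, for each integer N ≥ 0, computable bounds in ℤ[ρ], only two of which depend on N, with the following property. Run Klein's algorithm from the zero flow, stopping each search at the first cycle of pointers, and use either*

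*(i) the simultaneous Bellman–Ford search with any order of the arcs, or*

*(ii) the successive Bellman–Ford search with any order from a set that is independent of N and contains a fraction at least 1 − η of all orders.*

*Then the algorithm stops if and only if 𝓜 halts on N. When it does not stop, its flows converge to a flow that is not optimal. In particular, one network gives an infinite run for all these orders, and for each of them termination is undecidable.*

**Proof**

Take λ as in Proposition 5. We first follow the sequence of prescribed operations from the initial state, which is admissible.

The slots of class (i) in Section 5.2 come first. So an amount sent to a subtrahend is loaded into its register y, and an amount sent to a discard is removed, before any slot of class (ii) is served. The slots of class (ii) then evaluate the gates in the stated order, each after the earlier gates have delivered all their outputs.

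By the table, each gate computes its intended function, a zero being represented by an empty wire. A subtractor of F ends by emptying its register y. Call one evaluation of the gates from K to S₀ a *round*.

Let ζ^k encode the configuration of 𝓜 after k steps. Suppose that round k starts with minuend ρ^k and subtrahend ρ^(k+1) at K, and with subtrahends ρ^(k+1)ζ^k at S₁, …, S_e. This is true for k = 0.

The gate K delivers the minimum ρ^(k+1) and reloads its own register y with ρ^(k+2). Since ζ^k ∈ [0,1]^e, the gates S₁, …, S_e empty their registers y and pass ρ^(k+1)ζ^k to F. There are two cases.

If 𝓜 has not halted, F loads ρ^(k+2)ζ^(k+1) into S₁, …, S_e and ρ^(k+1) into S₀. Then S₀ sends ρ^(k+1) to the minuend of K, and round k + 1 starts as required. No slot of class (iii) is served.

If 𝓜 has halted, S₀ sends nothing to K. The slots of class (iii) are served, and all registers are empty after finitely many further operations.

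Round k has a bounded number of operations, each of amount O(ρ^k), with constants independent of N. The final operations of class (iii), if any, also have bounded total amount. Choose the integer B greater than the resulting bound on the sum of all amounts. Then no bound ±B is ever reached, so Proposition 7 shows that Klein's algorithm performs exactly the prescribed operations.

If all registers become empty, the incremental network has no negative arc for the old costs. It then has no negative cycle, and the algorithm stops. Otherwise the run is infinite. The flows converge because the amounts are summable. In the limit the spare still contains 1, so its negative cycle is available and the flow is not optimal. ∎

## 7. The reach of the lexicographical labeling

In the labeling processes of [12] and [14], a vertex is labeled once, and the search records only what can be reached. The arcs opened by an augmentation lead back to vertices already labeled, so they do not disturb the earlier part of the next search. A search for negative cycles relabels vertices, and this argument is lost. Our examples concern searches of the second kind; they do not bear on the finiteness of Pla's own algorithm.

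The proof of the Theorem uses only the regularity of the order within each search. For the simultaneous search, therefore, it does not help to choose the order after reading the data, to change it between searches, or to draw it at random. Nor is there a computable bound, in terms of N, on the length of the runs that do stop, since such a bound would decide termination.

Two questions remain. For the successive search, we have not excluded that every network admits some exceptional order giving a finite run. For searches that inspect the pointers only after |X| passes, we have treated only the particular list of Proposition 2.
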